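# THE COST OF NEGATIVE CURVATURE FROM A KKT FACTORIZATION WITH UNRESTRICTED PIVOTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Newton method of Forsgren and Murray obtains a feasible direction of negative curvature from one $LBL^T$ factorization of the KKT matrix $K$ and one triangular solve, but it restricts the pivot order. We determine the cost of lifting this restriction for randomized procedures that work in exact arithmetic, know $B$, and access $K$ and $L$ only through products and solves. Let $n$ bound the number of variables, $\kappa$ the condition number of $K$, and $\chi$ the ratio of $\|K\|$ to the smallest singular value of the constraint matrix $A$. If $\|L\|,\|L^{-1}\|\le2$, the worst-case number of products and solves is of order $\min\{\chi,\sqrt\kappa\}\ln(n\kappa)$. If solves with $AA^T$ are also allowed and $\chi$ is unrestricted, it is of order $\kappa^{1/4}\ln(n\kappa)$. The lower bounds assume that $\chi$ and $\kappa$ exceed an absolute constant and that $n$ is at least the fifth power of the stated quantity. They apply to every feasible direction of negative curvature, however weak. For explicit sparse factors, obtaining a prescribed fraction of the best curvature is shown to be as hard as approximately solving a general sparse linear system.

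**Key words.** linearly constrained minimization, negative curvature, symmetric indefinite factorization, lower bound, Lanczos method

**AMS subject classifications.** 65F05, 65K05, 68Q17, 90C30

## 1. Introduction

Our subject is the linear algebra of a Newton method for minimizing a smooth function under linear constraints. At a given iterate, let $H$ be the Hessian, let $A$ be the matrix of the $m$ constraints in the working set, and let

$$K=\begin{pmatrix}H&A^T\\A&0\end{pmatrix},\qquad \Pi^TK\Pi=LBL^T. \tag{1.1}$$

Here $\Pi$ is a permutation, $L$ is unit lower triangular, and $B$ is block diagonal with blocks of order one or two. To move away from a constrained saddle point, the method seeks a vector $d$ with

$$Ad=0,\qquad d^THd<0. \tag{1.2}$$

Forsgren and Murray [9] prove that second-order limit points can be obtained with only one factorization (1.1) per iteration. Their direction $d$ costs a single triangular solve. This relies on the special pivot rule of [8], which may overrule the order preferred for sparsity and stability. With an arbitrary order, the inertia of $B$ still shows whether (1.2) has a solution, but the factors need not exhibit one.

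Without constraints no special rule is needed, since one solve with any $LBL^T$ factorization suffices; see Moré and Sorensen [16]. One might therefore hope to improve [9] by accepting any stable factorization and paying with a few more solves. We show that this is impossible for procedures that use $K$ and $L$ only through products and solves, and we find the number required up to a constant factor.

With the notation and restrictions of the abstract, that number is $\min\{\chi,\sqrt\kappa\}\ln(n\kappa)$. In the hard examples, $H$ is diagonal, $L$ has condition number at most four, and the reduced Hessian has a single negative eigenvalue, equal to $-\|H\|$. A second factorization, of $AA^T$, lowers the worst-case exponent of $\kappa$ from $1/2$ to $1/4$ and no further. The matching upper bound also identifies when the improvement is nearly available: if $\chi$ and the condition number of $L$ are bounded, then $O(\ln(n\kappa))$ products and solves suffice.

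Several ways of dealing with wrong inertia are in use. Restricted and modified factorizations are studied by Forsgren [7] and Gould [11]. Wächter and Biegler [20] shift $H$ and refactorize. Projected Krylov methods factorize a separate constraint preconditioner; see, e.g., Gould, Hribar, and Nocedal [12]. For other approaches to nonconvexity, see Chiang and Zavala [4] and Smee and Roosta [19]. Closest to our upper bounds is the work of Higham and Cheng [13], who correct the inertia by means of the leading block of $K^{-1}$, using the given factors.

Lower bounds on matrix–vector products have been proved by, e.g., Simchowitz, El Alaoui, and Recht [18] and Braverman et al. [2]. They do not allow a factorization of the matrix, which would make the unconstrained version of (1.2) trivial. We know of no earlier lower bound for (1.2) when the factors are available. The use of hidden rotations goes back to Nemirovsky and Yudin [17]. The passage to block Krylov spaces, and the use of Chebyshev points of high multiplicity, follow Chewi et al. [3] and Bakshi and Narayanan [1]. The new ingredient is a family of KKT matrices whose exact factors give no more information than products with $A$ and $A^T$.

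## 2. Notation and assumptions

All norms are Euclidean, and eigenvalues are numbered in increasing order. The columns of $Z$ are an orthonormal basis for the null space of $A$. For $\chi,\kappa,\Lambda\ge1$, the class $\mathcal C(n,\chi,\kappa,\Lambda)$ consists of the factorizations (1.1) with at most $n$ variables that satisfy three conditions.

**A1.** $\|K\|\le1$, $\|K^{-1}\|\le\kappa$, and $AA^T\succeq\chi^{-2}I$.

**A2.** $\|L\|\le\Lambda$ and $\|L^{-1}\|\le\Lambda$.

**A3.** The number $\lambda=-\lambda_{\min}(Z^THZ)$ is positive.

The bound $\|K\|\le1$ is a normalization. Since $\|A^Tu\|=\|K(0,u)\|\ge\|u\|/\kappa$, the choice $\chi=\kappa$ places no further restriction on $A$.

For $A$ of full row rank, the inertia of $K$ is that of $Z^THZ$ together with $m$ positive and $m$ negative eigenvalues; see Gould [10, Lemma 3.4]. The leading block of $K^{-1}$ is

$$W=Z(Z^THZ)^{-1}Z^T. \tag{2.1}$$

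It satisfies $AW=0$ and $WHW=W$, and it has the eigenvalue $-1/\lambda$. In particular, $1/\kappa\le\lambda\le1$.

A *basic procedure* is given the dimensions, the parameters of the class, $\Pi$, and $B$. In one *operation* it multiplies a vector of its choice by one of

$$K,\qquad L,\qquad L^T,\qquad L^{-1},\qquad L^{-T}.$$

A product with $H$, $A$, or $A^T$ thus takes one operation. A solve with $K$, or with a matrix obtained by changing $B$ in (1.1), takes two. A *projecting procedure* may also multiply by $(AA^T)^{-1}$ in one operation, so that it can apply $ZZ^T$ in three.

All other computation is free and exact. The chosen vectors and the output may be arbitrary measurable functions of earlier results and of a random seed. A procedure *succeeds* if its output satisfies (1.2).

## 3. Definition of the test problems

**3.1. Matrices with explicit factors.** Every example in this paper comes from the next lemma.

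LEMMA 3.1. *Let $0<\epsilon\le1$ and $\delta>0$. Let $P$ have $m$ rows, let $Q$ be $m\times(m+1)$, and assume that*

$$QQ^T-PP^T=\delta^2I,\qquad \|Q\|\le\epsilon/2. \tag{3.1}$$

*Put $H=\frac12\operatorname{diag}(I,-\epsilon^2I)$ and $A=\frac12\begin{pmatrix}P&\epsilon Q\end{pmatrix}$. Then* (1.1) *holds with $\Pi=I$ and*

$$L=\begin{pmatrix}I&0&0\\0&I&0\\P&-Q/\epsilon&I\end{pmatrix},\qquad B=\tfrac12\operatorname{diag}(I,-\epsilon^2I,\delta^2I). \tag{3.2}$$

*Moreover, $\|K\|\le1$, $\|L^{\pm1}\|\le2$, and $\|K^{-1}\|\le8/\delta^2$. The reduced Hessian has exactly one negative eigenvalue, namely $-\epsilon^2/2$.*

*Proof.* We have $AH^{-1}=\begin{pmatrix}P&-Q/\epsilon\end{pmatrix}$ and $-AH^{-1}A^T=\frac12\delta^2I$, which gives (3.2). By (3.1), both $\|P\|$ and $\delta$ are at most $\|Q\|$. Hence $\|A\|\le\frac12$ and $\|AH^{-1}\|\le1$. The matrix $L^{-1}$ is obtained from $L$ by changing the sign of the off-diagonal blocks, and the norm bounds follow.

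Since $B$ has $m+1$ negative eigenvalues, $Z^THZ$ has one. Any nonzero $y$ with $Qy=0$ gives a feasible vector $(0,y)$ whose Rayleigh quotient is $\lambda_{\min}(H)=-\epsilon^2/2$. ∎

For $\epsilon=1$, each pivot in (3.2) is an element of largest magnitude in the current Schur complement. The factorization is then consistent with complete pivoting.

**3.2. A random choice of $P$ and $Q$.** Fix *nodes* $\tau_1,\dots,\tau_r\in(\delta^2,\epsilon^2/4]$ and a multiplicity $\ell$. Put $m=r\ell$, $p_j=\sqrt{\tau_j-\delta^2}$, $q_j=\sqrt{\tau_j}$, and

$$P_0=\operatorname{diag}(p_1I_\ell,\dots,p_rI_\ell),\qquad Q_0=\begin{pmatrix}\operatorname{diag}(q_1I_\ell,\dots,q_rI_\ell)&0\end{pmatrix},$$

where the zero block is a single column. Let $U$, $V_1$, and $V_2$ be independent, uniformly distributed orthogonal matrices, and set

$$P=UP_0V_1^T,\qquad Q=UQ_0V_2^T. \tag{3.3}$$

Then (3.1) holds, there are $2m+1$ variables, and $H$ and $B$ do not depend on the rotations. Further, $(AA^T)^{-1}=UD_0U^T$, where $D_0$ acts on block $j$ as the scalar $4/(\delta^2\xi(\tau_j))$ and

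$$\xi(\tau)=(1+\epsilon^2)\tau/\delta^2-1. \tag{3.4}$$

A *query* submits three vectors $x,y,u$ and receives $Px$, $Qy$, $P^Tu$, and $Q^Tu$. A projecting procedure also receives $(AA^T)^{-1}u$. By (3.2), one query determines the result of any one operation, so it is enough to count queries.

## 4. Lower bounds on the number of operations

Regard $P_0$ and $Q_0$ as maps from $\mathcal X=\mathbb R^m$ and $\mathcal Y=\mathbb R^{m+1}$, respectively, into $\mathcal U=\mathbb R^m$. A *word* is a composition, possibly empty, of these maps and their transposes that respects the three spaces. For a projecting procedure, the map $D_0:\mathcal U\to\mathcal U$ may also occur in a word.

We begin by showing that no procedure can leave a block Krylov space with random starting vectors.

LEMMA 4.1. *Let a deterministic procedure make $T$ queries on* (3.3) *and return $d=(d_1,d_2)$. The rotations can be generated jointly with independent standard Gaussian starting vectors, $T+1$ in each of $\mathcal X$, $\mathcal Y$, and $\mathcal U$, so that the following holds almost surely. Both $V_1^Td_1$ and $V_2^Td_2$ are linear combinations of images of starting vectors under words of length at most $T$.*

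*Proof.* Let $V$ be one of the three rotations. Suppose the products evaluated so far determine $V^T$ on a subspace $S$, and put $S_0=V^TS$. Conditionally on all these products, $V^T$ maps $S^\perp$ onto $S_0^\perp$ by a uniformly distributed isometry. This is true initially. It is preserved by each further product, because the vector being multiplied is a function of earlier results.

We may therefore generate $V$ as it is needed. To evaluate $V^Tv$ for $v\notin S$, draw a new starting vector $g$. Map the normalized component of $v$ in $S^\perp$ to the normalized component of $g$ in $S_0^\perp$. This replaces $S_0$ by $S_0+\operatorname{span}\{g\}$. To evaluate $Vv_0$ for $v_0\notin S_0$, proceed symmetrically with an auxiliary Gaussian vector. This replaces $S_0$ by $S_0+\operatorname{span}\{v_0\}$.

A query consists of one product with each of $V_1^T,V_2^T,U^T$, followed by words of length one, followed by products with $V_1,V_2,U$. By induction, after $i$ queries each of the three subspaces $S_0$ lies in the span of words of length at most $i$ applied to the first $i$ starting vectors of the three spaces. The output requires one more product with $V_1^T$ and one with $V_2^T$. ∎

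Let $\mathcal F_k$ denote the polynomials in $\tau$ of degree at most $k$ in the basic case, and the span of $\xi(\tau)^i$, $|i|\le k$, in the projecting case. These functions are defined at $\tau=0$, since $\xi(0)=-1$. The next lemma shows that success is unlikely unless some function of this kind is much larger at zero than at the nodes.

LEMMA 4.2. *Let $s=T+1$, $\ell\ge48s$, and $p=\min_jp_j$. Assume that*

$$|\phi(0)|\le\Gamma\max_j|\phi(\tau_j)|\qquad\text{for all }\phi\in\mathcal F_s. \tag{4.1}$$

*Then a procedure that makes at most $T$ queries succeeds on* (3.3) *with probability at most*

$$re^{-\ell/32}+\frac{4s\,\Gamma^2\delta^2}{\ell p^2}. \tag{4.2}$$

*Proof.* By conditioning on the seed, we may assume that the procedure is deterministic and apply Lemma 4.1. Partition $x=V_1^Td_1$ into blocks $x_1,\dots,x_r\in\mathbb R^\ell$. Partition $y=\epsilon V_2^Td_2$ into blocks $y_1,\dots,y_r\in\mathbb R^\ell$ and a last component $y_0$. Let $G_j$ be the $\ell\times3s$ matrix formed by the $j$th blocks of all starting vectors. Let $h\in\mathbb R^s$ hold the last components of the starting vectors in $\mathcal Y$.

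Each word acts on block $j$ as a scalar, so $x_j$ and $y_j$ are combinations of the columns of $G_j$. We follow only the coefficients of the $s$ columns that come from $\mathcal Y$.

A word from $\mathcal Y$ to $\mathcal X$ contributes odd powers of both $p_j$ and $q_j$. A word from $\mathcal Y$ to $\mathcal Y$ contributes even powers of both. Hence there are vector functions $\phi,\psi\in(\mathcal F_T)^s$, independent of $j$, such that the coefficients are

$$p_jq_j\,\phi(\tau_j)\ \text{ in }x_j,\qquad \psi(\tau_j)\ \text{ in }y_j.$$

Every nonempty word into $\mathcal Y$ ends with $Q_0^T$ and contributes nothing to $y_0$. Every nonempty word from $\mathcal Y$ to $\mathcal Y$ carries a factor $\tau$ and contributes nothing to $\psi(0)$. Therefore $y_0=h^T\psi(0)$.

The smallest singular value of an $\ell\times k$ standard Gaussian matrix is less than $\sqrt\ell-\sqrt k-t$ with probability at most $e^{-t^2/2}$ [5, Theorem II.13]. Take $k=3s$ and $t=\sqrt\ell/4$. Outside an event of probability at most $re^{-\ell/32}$, every $G_j$ has smallest singular value at least $\sqrt\ell/2$. Assume that this is so and that $Ad=0$.

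Feasibility means that $p_jx_j+q_jy_j=0$ for each $j$. The columns of $G_j$ are independent, so $(\tau-\delta^2)\phi(\tau)+\psi(\tau)$ vanishes at every node. Its components belong to $\mathcal F_s$, and by (4.1) they also vanish at zero. Thus $\psi(0)=\delta^2\phi(0)$. With $\Phi=\max_j\|\phi(\tau_j)\|$, a second application of (4.1) gives

$$|y_0|=\delta^2|h^T\phi(0)|\le\delta^2\Gamma\|h\|\Phi.$$

On the other hand,

$$\|x_j\|^2-\|y_j\|^2=\frac{\delta^2}{q_j^2}\|x_j\|^2\ge\frac{\ell\delta^2p_j^2}{4}\|\phi(\tau_j)\|^2.$$

Summing over the blocks, we obtain

$$2d^THd=\sum_{j=1}^r\left(\|x_j\|^2-\|y_j\|^2\right)-y_0^2\ge\delta^2\Phi^2\left(\frac{\ell p^2}{4}-\delta^2\Gamma^2\|h\|^2\right).$$

Success therefore requires $\|h\|^2>\ell p^2/(4\delta^2\Gamma^2)$. Since $\|h\|^2$ has mean $s$, Markov's inequality gives the second term of (4.2). ∎

Nodes that satisfy (4.1) are supplied by a classical property of the Chebyshev polynomials.

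LEMMA 4.3. *Let $0<a\le b/4$, and let $w_0,\dots,w_s$ be the extreme points of the Chebyshev polynomial of degree $s$ for $[a,b]$. Every polynomial $\phi$ of degree at most $s$ satisfies*

$$|\phi(0)|\le e^{3s\sqrt{a/b}}\max_i|\phi(w_i)|.$$

*Proof.* The values at zero of the Lagrange basis polynomials alternate in sign, as do the values $\pm1$ of the Chebyshev polynomial at the $w_i$. The sum of the magnitudes of the former is thus the magnitude of the Chebyshev polynomial at zero. With $\vartheta=\sqrt{a/b}\le\frac12$, this is at most $((1+\vartheta)/(1-\vartheta))^s\le e^{3s\vartheta}$. ∎

The main result now follows from two choices of the parameters.

THEOREM 4.4. *For a basic procedure, let $\rho=\min\{\chi,\sqrt\kappa\}$. For a projecting procedure, let $\chi=\kappa$ and $\rho=\kappa^{1/4}$. Put $N=\rho\ln(n\kappa)$, and assume that $\rho\ge18$ and $n\ge N^5$.*

*If the procedure makes at most $N/1080$ operations, then there is a member of $\mathcal C(n,\chi,\kappa,2)$ on which it succeeds with probability at most $C(n\kappa)^{-1/20}$, where $C$ is an absolute constant. For this member, $H$ is diagonal and $Z^THZ$ has exactly one negative eigenvalue. In the basic case, that eigenvalue is $-\|H\|=-\frac12$.*

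*Proof.* Let $T=\lfloor N/1080\rfloor$, $s=T+1$, $\delta^2=8/\kappa$, and $\Gamma=e^{27s/\rho}$.

In the basic case, take $\epsilon=1$, and let the nodes be the points of Lemma 4.3 for $[16/\rho^2,1/4]$. Then (4.1) holds. Since $\delta^2\le8/\rho^2$, we have $p^2\ge8/\rho^2$, and so

$$\delta^2/p^2\le\rho^2/\kappa. \tag{4.3}$$

Also, $AA^T\succeq\frac14QQ^T\succeq4\rho^{-2}I\succeq\chi^{-2}I$.

In the projecting case, take $\epsilon=3/\rho$, and let $w_0,\dots,w_s$ be the points of Lemma 4.3 for $[4,1/(2\epsilon^2)]$. Define the nodes through (3.4), by letting $\xi$ run through the roots of

$$\xi+\xi^{-1}+2=w_i,\qquad i=0,\dots,s.$$

These roots are positive, and their set is closed under inversion. Regard $\phi\in\mathcal F_s$ as a function of $\xi$. Then $\frac12(\phi(\xi)+\phi(1/\xi))$ is a polynomial of degree at most $s$ in $w=\xi+\xi^{-1}+2$. Its value at $w=0$ is the value of $\phi$ at $\xi=-1$, that is, at $\tau=0$. Lemma 4.3 therefore gives (4.1) again.

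Each root satisfies $\xi\ge2\epsilon^2$ and $1+\xi\le1/(2\epsilon^2)$. The second inequality gives $\tau_j\le\delta^2/(2\epsilon^2)=4/(9\rho^2)\le\epsilon^2/4$. The first gives $\tau_j-\delta^2=\delta^2(\xi-\epsilon^2)/(1+\epsilon^2)\ge\delta^2\epsilon^2/2$, so that

$$\delta^2/p^2\le\rho^2. \tag{4.4}$$

In both cases $s\le N$ and $r\le2s+1\le3N$. Let $\ell=\lfloor(n-1)/(2r)\rfloor$. Then $\ell\ge n/(7N)\ge N^4/7\ge48s$. By Lemma 3.1, every realization of (3.3) belongs to $\mathcal C(n,\chi,\kappa,2)$ and has the stated properties.

It remains to estimate (4.2). Its first term is at most $3Ne^{-N^4/224}=O(e^{-N})=O(1/(n\kappa))$. For the second, note that

$$\Gamma^2\le e^3(n\kappa)^{1/20},\qquad s\rho^2/\ell\le7N^4/n\le7n^{-1/5}.$$

It follows that $s\delta^2/(\ell p^2)\le7(n\kappa)^{-1/10}$. In the basic case this uses (4.3), and in the projecting case it uses (4.4) and $\kappa=\rho^4\le n$. Hence (4.2) is $O((n\kappa)^{-1/20})$. This bounds the success probability averaged over the rotations, and therefore the success probability for some fixed rotations. ∎

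The exponent five serves to secure the full logarithm. In the basic case one may instead take $\chi=s\ge18$, $\kappa=e^{54}\chi^2$, and $\ell=48s$. Then (4.2) is below $1/10$ and there are $O(s^2)$ variables. Thus $\Omega(\sqrt n)$ operations can be necessary even when $\kappa=O(n)$.

A small infeasibility does not help. Suppose that $\|d\|=1$ and $d^THd<-3\kappa\|Ad\|$. Solve $K(v,u)=(0,Ad)$. Then $\|v\|\le\kappa\|Ad\|<1$, and $d-v$ satisfies (1.2), at a cost of three further operations.

## 5. Computation of a direction of negative curvature

This section gives procedures that attain the bounds of Theorem 4.4. A failure probability $\eta\in(0,\frac12]$ is prescribed.

**5.1. The Lanczos estimate.** Let $M$ be positive definite of order at most $n$, and generate a Krylov space by $k$ Lanczos steps from a uniformly random unit vector. Kuczyński and Woźniakowski [14, Theorem 4.2] show that the largest Rayleigh quotient on this space is below $(1-\varepsilon)\lambda_{\max}(M)$ with probability at most $1.648\sqrt n\,e^{-\sqrt\varepsilon(2k-1)}$.

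Suppose that $X$ is symmetric, $\lambda_{\min}(X)\le-a<0$, and $\|X\|\le R^2a$ for a known $R$. Apply the estimate to $M=2\|X\|I-X$, which has the same Krylov spaces as $X$, with $\varepsilon=1/(6R^2)$. With probability at least $1-\eta$,

$$O(R\ln(n/\eta))\text{ products with }X\text{ give a unit vector }g\text{ with }g^TXg\le-a/2. \tag{5.1}$$

**5.2. Modification of $B$.** Applied to $W$, the estimate (5.1) may require $R=\sqrt\kappa$. To obtain a value of $R$ that is independent of $\kappa$, we move the small eigenvalues of $B$ away from zero. Altering the eigenvalues of $B$ is a device of [16]. Here the threshold is chosen so that the inertia remains wrong. Put

$$t=\min\left\{-\lambda_{m+1}(B),\ \frac1{16\chi^2\Lambda^2}\right\},\qquad\omega=\frac{\Lambda^2}{t}.$$

Obtain $\tilde B$ from $B$ by replacing each eigenvalue in $(-t,t)$ by $t$. Write $\tilde K=\Pi L\tilde BL^T\Pi^T=K+E$, and let $\tilde W$ be the leading block of $\tilde K^{-1}$. Then

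$$0\preceq E\preceq\frac{1}{8\chi^2}I,\qquad\|\tilde W\|\le\omega. \tag{5.2}$$

The first lemma shows that $\tilde W$ is suitable for (5.1).

LEMMA 5.1. *Under* A1–A3, *it holds that $16\le\omega\le16\chi^2\Lambda^4/\lambda$ and $\lambda_{\min}(\tilde W)\le-1/\lambda$.*

*Proof.* Let $a=\lambda/(4\chi^2)$, and let $z$ be a unit vector with $Az=0$ and $z^THz=-\lambda$. For $v=\alpha z+y$, with $y$ in the range of $A^T$,

$$v^T(H+aI-A^TA/a)v\le-\frac{3\lambda}4\alpha^2+2|\alpha|\|y\|-\frac{11}{4\lambda}\|y\|^2.$$

The right-hand side is negative unless $v=0$. The matrix on the left is the Schur complement of the trailing block $aI$ in $K+aI$, and it is negative definite on a subspace of dimension $m+1$. Hence $\lambda_{m+1}(K)<-a$. The minimax principle and A2 give $\lambda_{m+1}(B)<-a/\Lambda^2$. Since $\lambda\le1$, it follows that $t\ge\lambda/(16\chi^2\Lambda^2)$. Together with the definition of $t$, this proves the bounds on $\omega$.

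Next let $J=\operatorname{diag}(I,0)$, partitioned like $K$. The $m+1$ smallest eigenvalues of $B$ are unchanged, so $\lambda_{m+1}(\tilde K)<0$. For $\sigma>\lambda$, the inertia formula and $E\succeq0$ give

$$\lambda_{m+1}(\tilde K+\sigma J)\ge\lambda_{m+1}(K+\sigma J)>0.$$

By continuity, $\tilde K+\sigma J$ has a null vector $(x,u)$ for some $\sigma\in(0,\lambda]$. As $\tilde K$ is nonsingular, $x\ne0$ and $\tilde Wx=-x/\sigma$. ∎

**5.3. Recovery of feasibility.** The matrix $E$ may perturb every block of $K$, so $\tilde Wg$ need not be feasible. Because $E$ is positive semidefinite, little curvature is lost by projecting it.

LEMMA 5.2. *Under* A1–A3, *if $\|g\|=1$ and $d_0=ZZ^T\tilde Wg$, then $d_0^THd_0\le g^T\tilde Wg+\frac15$.*

*Proof.* Let $z=(x,u)=\tilde K^{-1}(g,0)$ and $Ez=(e_1,e_2)$, so that $Kz=(g-e_1,-e_2)$. Put $y=x-d_0$ and $\nu=\chi\|Ez\|$. The vector $y$ lies in the range of $A^T$ and $Ay=-e_2$, whence $\|y\|\le\nu$. Also $\|e_1\|\le\nu$, and (5.2) gives $z^TEz\ge8\nu^2$. Since $Ad_0=0$,

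$$\begin{aligned}d_0^THd_0&=\big(z-(y,0)\big)^TK\big(z-(y,0)\big)\\&=g^Tx-z^TEz-2y^T(g-e_1)+y^THy\\&\le g^T\tilde Wg+2\nu-5\nu^2.\end{aligned}$$

Finally, $2\nu-5\nu^2\le\frac15$. ∎

These two lemmas lead to the upper bound for basic procedures.

THEOREM 5.3. *Let $\bar\rho=\min\{\Lambda^2\chi,\sqrt\kappa\}$. There is a basic procedure that makes $O(\bar\rho\ln(n\kappa/\eta))$ operations and, on each member of $\mathcal C(n,\chi,\kappa,\Lambda)$, returns with probability at least $1-\eta$ a vector $d\ne0$ such that*

$$Ad=0,\qquad\frac{d^THd}{d^Td}\le\frac{\lambda_{\min}(Z^THZ)}{(8\bar\rho)^4}. \tag{5.3}$$

*Proof.* If $\bar\rho=\sqrt\kappa$, apply (5.1) to $W$ with $a=1/\lambda$ and $R=\bar\rho$, and return $d=Wg$. Then $Ad=0$, $\|d\|\le\bar\rho^2$, and $d^THd=g^TWg\le-1/(2\lambda)$. This implies (5.3).

Otherwise $\bar\rho=\Lambda^2\chi<\sqrt\kappa$. By Lemma 5.1, (5.1) applies to $\tilde W$ with $a=1/\lambda$ and $R=4\bar\rho$. Let $x=\tilde Wg$ and $d_0=ZZ^Tx$. Then $\|d_0\|\le\|x\|\le\omega$, and Lemma 5.2 gives $d_0^THd_0\le-1/(2\lambda)+\frac15$.

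It remains to approximate $d_0$ by a feasible vector. Put $\zeta=1/(120\kappa\omega^2)$. A scaled Chebyshev polynomial $\pi$ of degree $O(\chi\ln(1/\zeta))$ satisfies $\pi(0)=1$ and $|\pi|\le\zeta$ on $[\chi^{-2},1]$. Since $\omega\le16\kappa^2$, this degree is $O(\chi\ln(2\kappa))$. Compute $x'=\pi(A^TA)x$, so that $\|x'-d_0\|\le\zeta\omega$. Solve $K(v,u)=(0,Ax')$ and return $d=x'-v$.

Then $Ad=0$ and $\|v\|\le\kappa\zeta\omega$. Hence $\|d-d_0\|\le2\kappa\zeta\omega=1/(60\omega)$, and

$$d^THd\le-\frac1{2\lambda}+\frac15+\frac1{20}\le-\frac1{4\lambda},\qquad\|d\|\le2\omega\le\frac{32\bar\rho^2}{\lambda}.$$

These inequalities give (5.3). ∎

The fraction of the best curvature in (5.3) is at least $(8\Lambda^2\chi)^{-4}$, however nearly singular $K$ is. A uniform estimate of this kind is what the sufficiency condition [9, (3.2)] requires, after $d$ has been scaled.

**5.4. Use of a projector.** When $ZZ^T$ is available, the reduced Hessian can be combined with its inverse, as in the extended Krylov spaces of Druskin and Knizhnerman [6].

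THEOREM 5.4. *There is a projecting procedure that makes $O(\kappa^{1/4}\ln(n/\eta))$ operations and succeeds with probability at least $1-\eta$ on each member of $\mathcal C(n,\kappa,\kappa,\Lambda)$.*

*Proof.* Let $X=\kappa^{1/2}ZZ^THZZ^T+\kappa^{-1/2}W$. Then $\|X\|\le2\sqrt\kappa$, and $X$ has the eigenvalue $-\sqrt\kappa\lambda-1/(\sqrt\kappa\lambda)\le-2$. Apply (5.1) with $a=2$ and $R=\kappa^{1/4}$. The vectors $d'=ZZ^Tg$ and $d''=Wg$ are feasible, and

$$\kappa^{1/2}d'^THd'+\kappa^{-1/2}d''^THd''=g^TXg<0.$$

One of them satisfies (1.2), and two products with $H$ show which. ∎

Combining Theorems 4.4, 5.3, and 5.4 settles the order of the worst case.

COROLLARY 5.5. *Assume the hypotheses on $\rho$ and $n$ in Theorem* 4.4, *and let $n\kappa$ exceed a suitable absolute constant. For either type of procedure, the least number of operations that ensures success with probability at least $\frac12$ throughout $\mathcal C(n,\chi,\kappa,2)$ is $\Theta(\rho\ln(n\kappa))$.*

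## 6. Explicit sparse factors

Theorem 4.4 does not cover an algorithm that freely inspects the entries of a sparse $L$. For such algorithms we give a reduction, in the spirit of the hardness results of Kyng and Zhang [15]. It concerns directions that attain a prescribed fraction of the best curvature.

PROPOSITION 6.1. *Let $M$ be nonsingular of order $k$, and let the system $Mv=c$ be scaled so that $\|M\|\le\frac18$ and $\|c\|=\frac18$. Let $\beta\ge\|M^{-1}\|$ and $\theta,\zeta\in(0,1]$ be given, and put $\delta=\theta\zeta/(10\beta)$. With work proportional to the number of nonzeros of $M$, one can write down a member of $\mathcal C(4k+2,2\beta,8/\delta^2,2)$, including its factors, with the following property. From any $d\ne0$ such that*

$$Ad=0,\qquad d^THd\le\theta\lambda_{\min}(Z^THZ)\,d^Td,$$

*a vector $v$ with $\|Mv-c\|\le\zeta\|c\|$ can be formed in $O(k)$ arithmetic operations.*

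*Proof.* Use Lemma 3.1 with $\epsilon=1$ and

$$P=\begin{pmatrix}0&M&-c\\-M^T&0&0\end{pmatrix},\qquad Q=P+\delta\begin{pmatrix}I_{2k}&0\end{pmatrix}.$$

The leading square block of $P$ is skew-symmetric, so $QQ^T-PP^T=\delta^2I$. Since $\beta\ge8$, we have $\|Q\|\le\frac12$. Also $AA^T\succeq\frac14PP^T\succeq(2\beta)^{-2}I$. This proves membership in the class, and the factors are given by (3.2).

Scale $d=(x,y)$ to unit length, and write $x+y=(u_1,u_2,\alpha)$ with $u_1,u_2\in\mathbb R^k$. The curvature condition reads $(x+y)^T(x-y)\le-\theta$, which implies $\|x+y\|\ge\theta/\sqrt2$. Feasibility gives $\|P(x+y)\|\le\delta$, and so

$$\|Mu_2-\alpha c\|\le\delta,\qquad\|M^Tu_1\|\le\delta.$$

Consequently,

$$\theta/\sqrt2\le\|u_1\|+\|u_2\|+|\alpha|\le2\beta\delta+(1+\beta/8)|\alpha|\le\theta/5+\beta|\alpha|/4.$$

Thus $|\alpha|\ge2\theta/\beta$, and $v=u_2/\alpha$ has residual norm at most $\delta\beta/(2\theta)=\zeta/20\le\zeta\|c\|$. ∎

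Suppose an algorithm attained a fraction $\theta\ge1/\operatorname{poly}(n,\chi)$ for all factorizations with $\Lambda=2$, using work linear in the number of nonzeros up to powers of $\ln(n\kappa)$. It would then solve every sparse system with work linear in the number of nonzeros up to powers of $\ln(k\beta/\zeta)$. No such solver is known. The sparsity of $L$ in this reduction comes from exact cancellation in $QQ^T-PP^T$.

## 7. Discussion

The single triangular solve of [9] depends on control of the pivot order. If that control is given up, a well-conditioned $L$ and exact knowledge of the inertia do not allow a direction satisfying (1.2) to be found with a bounded number of products and solves. Under the hypotheses of Corollary 5.5, the cost is of order $\min\{\chi,\sqrt\kappa\}\ln(n\kappa)$. This also limits any feasible descent method with the same access to the data. For the objective $\frac12x^THx$ on $Ax=0$, the feasible points that improve on the saddle point at the origin are exactly the solutions of (1.2).

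The lower bounds do not apply to methods that choose their own pivots or that refactorize after shifting $H$. The upper bounds have been proved in exact arithmetic only. We have not determined the dependence on $\chi$ for projecting procedures, nor whether a constant fraction of the best curvature can be attained at the cost given in Theorem 5.3.
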